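# A Short Integrality Proof for Two-stage Chance-constrained Lot-sizing with Fixed Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Gao and Ahmed (2019) study a lot-sizing problem whose demands are known in a first stage and random in a second stage, where a chance constraint applies. Their main theorem gives an integral linear description of the subproblem in which the set of served scenarios is fixed. We prove this theorem from the definition of a vertex and the triangle inequality. Each cumulative setup sum is moved up and down by its distance to the nearest integer, and this exhibits any point with fractional setups as the midpoint of two other feasible points. No total unimodularity, analysis of faces or randomized rounding is needed. We also correct the printed form of the projection identity in the theorem.

## 1. Introduction

The uncapacitated lot-sizing problem (ULS) of Wagner and Whitin (1958) asks for a production plan that meets known demands at minimum setup, production and holding cost. Barany et al. (1984) describe its convex hull. When costs never reward early production, Pochet and Wolsey (1994) show that $O(T^2)$ inequalities in the inventory and setup variables suffice, where $T$ is the number of periods.

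For random demands, Liu and Küçükyavuz (2018) give a polyhedral study of a model in which demand has to be met only with a prescribed probability. Zhang, Gao and Ahmed (2019), cited below as ZGA, introduce a two-stage version (SLSCC), and Zhang, Gao and Luedtke (2023) continue this line of work. Fixing the set $S$ of served scenarios in SLSCC gives the *$S$-subproblem*. Theorem 1 of ZGA identifies a polyhedron $P^S$ for this subproblem with the projection of an extended formulation $Q^S$, and states that $P^S$ is integral.

There are three established routes to results of this kind.

- Pochet and Wolsey (1994), whom ZGA follow, show that an extended system is totally unimodular. Its integrality then comes from the theorem of Hoffman and Kruskal (1956) and is transferred by projection.
- Pereira and Wolsey (2001) characterize the bounded faces of maximal dimension of the Wagner–Whitin polyhedron and show that they are integral.
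- Bertsimas et al. (1999) and Bärmann and Schneider (2021) decompose a fractional solution of a ULS formulation into integer solutions, using dependent randomized rounding and a construction of measurable sets, respectively.

We replace these arguments by one explicit direction, given in (9), and one inequality, (10). The direction has the same formula at every point, so there are no tight constraints to identify, no step length to choose and no distribution over integer solutions to construct. The proof of the theorem invokes no outside result.

Several ingredients are borrowed. The positive-part formula (7) for the least inventory comes from Pochet and Wolsey (1994) and also appears in ZGA. Excluding a fractional vertex by writing it as a midpoint is a standard method. Passing to cumulative sums is a classical treatment of interval constraints (see Bartholdi et al. 1980), and reading such sums modulo one goes back at least to the systematic sampling of Madow (1949). Our contribution is the direction (9) and its one-line verification, which we have not seen used for this purpose.

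Sect. 2 recalls the model. Sect. 3.1 defines the two polyhedra, and Sect. 3.2 contains the whole proof of the theorem. Sect. 4 applies the theorem to solve the $S$-subproblem as a linear program.

## 2. Mathematical Formulation

For integers $k,l$, write $[k,l]=\{k,\dots,l\}$, and let $N=[1,T]$. Empty sums are zero and $[r]^+=\max\{r,0\}$. For any vector $y\in\mathbb R^T$ put
$$y(i,t]=y_{i+1}+\dots+y_t .$$

The first stage consists of the periods $[1,p]$, where $p<T$, and has demands $d_t$. In the second stage, scenario $j\in\Omega$ has probability $p_j$ and demands $d_{jt}$, $t\in[p+1,T]$. The set $\Omega$ is finite. The unit production, setup and unit holding costs are $\alpha_i$, $\beta_i$ and $h_i$. All data are nonnegative.

Given a risk level $\varepsilon<1$, fix $S\subseteq\Omega$ with $\pi:=\sum_{j\in S}p_j\ge1-\varepsilon$. With $s_0=0$, the $S$-subproblem is
$$\min\ \sum_{i\in N}(\alpha_ix_i+\beta_iy_i)+\sum_{i=1}^p h_is_i+\sum_{j\in S}p_j\sum_{i=p+1}^T h_is_{ji}$$
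subject to
$$x_i+s_{i-1}=d_i+s_i,\quad s_i\ge0,\qquad i\in[1,p],\tag{1}$$
$$s_{ji}\ \ge\ s_p+\sum_{t=p+1}^i(x_t-d_{jt})\ \ge\ 0,\qquad j\in S,\ i\in[p+1,T],\tag{2}$$
$$0\le x_i\le M_iy_i,\quad y_i\in\{0,1\},\qquad i\in N.\tag{3}$$

Here $x$, $y$ and $s$ denote production, setups and inventory, and $M_i$ is the largest total demand over $[i,T]$ in any scenario. ZGA also carry variables $s_{ji}$ for $j\notin S$. These are fixed at zero in both $P^S$ and $Q^S$, so we omit them.

## 3. Polyhedral Description of the $S$-subproblem

We first write the two polyhedra of ZGA in a notation that treats both stages alike, and then prove the theorem. The costs play no role in this section.

### 3.1. The Two Polyhedra

For $i\in[p,T]$, let $D_{ji}=\sum_{t=p+1}^i d_{jt}$ and $d_i^S=\max_{j\in S}D_{ji}$. Define
$$c_t=d_t\quad(t\le p),\qquad c_t=d_t^S-d_{t-1}^S\quad(t>p).$$
For $t>p$ this is the quantity $\delta_t^S$ of ZGA. Since $d_t^S$ is nondecreasing in $t$, we have $c\ge0$.

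Index the inventory variables by $A=[1,p]\cup(S\times[p+1,T])$. For $a=i$ put $b_a=0$, and for $a=(j,i)$ put $b_a=d_i^S-D_{ji}\ge0$. In both cases we call $i$ the *period* of $a$. In a formula indexed by $a$, the letter $i$ always denotes this period.

The polyhedron $P^S$ consists of all $(s,y)$ with $0\le y\le1$ and
$$s_a\ge b_a+\sum_{t=i+1}^{\nu}c_t\bigl(1-y(i,t]\bigr),\qquad a\in A,\ \nu\in[i,T].\tag{4}$$
The polyhedron $Q^S$ consists of all $(s,y,u)$ with $0\le y\le1$ and
$$s_a=b_a+\sum_{t=i+1}^Tc_tu_{it},\qquad a\in A,\tag{5}$$
$$u_{it}\ge1-y(i,t],\quad u_{it}\ge0,\qquad 1\le i<t\le T.\tag{6}$$

These are the systems (37)–(40) and (45)–(49) of ZGA, subject to Remark 1 below. Let $\operatorname{Proj}$ denote projection onto $(s,y)$, and let
$$K=\{(\sigma,0):\sigma\in\mathbb R_+^A\}$$
be the cone of surplus inventories. Thus $\operatorname{Proj}Q^S+K$ is the projection obtained when "$=$" in (5) is read as "$\ge$". As usual for mixed-integer formulations, *integral* means that $y$ is an integer vector at every vertex.

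**Remark 1.** ZGA print their identity as $\operatorname{Proj}Q^S=P^S$. It needs two corrections.

(a) Their definition of $P^S$ omits the bounds $0\le y\le1$ and the case $\nu=i$ of (4). Both hold on $Q^S$. For $i<T$, the case $\nu=i$ already follows from the case $\nu=i+1$ and $y_{i+1}\le 1$, so it adds only $s_{jT}\ge b_{jT}$.

(b) The identity is false without $K$. Take $p=1$, $T=3$, $S=\{1,2\}$, all demands equal to $1$, and $y=(1,1,1)$. Then (4) allows every $s\ge0$, while (5) forces $s_{12}=s_{22}$.

The last formula in the proof of ZGA allows arbitrary surplus inventory, so we take the version with $K$ to be the intended one. Remark 2 also determines the projection without $K$.

### 3.2. Projection and Integrality

**Theorem 1.** *We have $\operatorname{Proj}Q^S+K=P^S$. Both $P^S$ and $\operatorname{Proj}Q^S$ are integral.*

**Proof.** For $0\le y\le1$, define $f(y)\in\mathbb R^A$ by
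$$f_a(y)=b_a+\sum_{t=i+1}^Tc_t\bigl[1-y(i,t]\bigr]^+.\tag{7}$$

*Projection.* The factor $1-y(i,t]$ is nonincreasing in $t$, and $c\ge0$. So the right side of (4) is largest when the sum includes exactly the positive factors, and it then equals $f_a(y)$. Next, (6) says that $u_{it}=[1-y(i,t]]^++v_{it}$ for some $v\ge0$. Hence, for $0\le y\le 1$,
$$(s,y)\in P^S\iff s-f(y)\in\mathbb R_+^A,\qquad (s,y)\in\operatorname{Proj}Q^S\iff s-f(y)\in C,\tag{8}$$
where $C=\{(\sum_{t>i}c_tv_{it})_{a\in A}:v\ge0\}$. Since $0\in C\subseteq\mathbb R_+^A$, the identity follows.

*Integrality.* Let $(s,y)$ be a vertex of either polyhedron. Write $\|r\|$ for the distance from $r$ to the nearest integer. Put $Y_t=y_1+\dots+y_t$, with $Y_0=0$, and
$$e_t=\|Y_t\|-\|Y_{t-1}\|,\qquad t\in N.\tag{9}$$
The function $\|\cdot\|$ has period $1$ and, by the triangle inequality, is $1$-Lipschitz. So for every integer $n$ and all $0\le i<t\le T$,
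$$\bigl|e(i,t]\bigr|=\bigl|\,\|Y_t\|-\|Y_i+n\|\,\bigr|\le\bigl|y(i,t]-n\bigr|.\tag{10}$$

Taking $i=t-1$ and $n=0,1$ gives $|e_t|\le\min\{y_t,1-y_t\}$, so $0\le y\pm e\le1$.

Taking $n=1$ shows that the two numbers $1-y(i,t]\pm e(i,t]$ are both nonnegative or both nonpositive. Since $[\,\cdot\,]^+$ is linear on each half-line, (7) gives
$$f(y+e)+f(y-e)=2f(y).$$

Therefore $(s,y)$ is the midpoint of the two points
$$\bigl(s-f(y)+f(y\pm e),\ y\pm e\bigr),$$
and by (8) both lie in the polyhedron under consideration. As $(s,y)$ is a vertex, $e=0$. Thus $\|Y_t\|=\|Y_0\|=0$ for all $t$, and every $y_t=Y_t-Y_{t-1}$ is an integer. ∎

The convex hull form of the theorem follows in the usual way.

**Corollary 1.** $P^S=\operatorname{conv}\{(s,y)\in P^S:y\in\{0,1\}^T\}$.

**Proof.** A nonempty polyhedron containing no line is the sum of the convex hull of its vertices and its recession cone (Schrijver 1986, Chapter 8). By (8), $P^S$ contains no line and has recession cone $K$. So each point of $P^S$ is a convex combination of points $z+k$, where $z$ is a vertex and $k\in K$. These points lie in $P^S$ and have binary $y$. The reverse inclusion holds by convexity. ∎

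**Remark 2.** The cone $C$ consists of the vectors $\sigma\ge0$ such that $\sigma_a$ depends only on the period $i$ of $a$, and $\sigma_a=0$ whenever $c(i,T]=0$. The vector $f(y)-b$ has these two properties. By (8), $\operatorname{Proj}Q^S$ is therefore exactly the set of points of $P^S$ that satisfy
$$s_{ji}+D_{ji}=s_{j'i}+D_{j'i}\quad(j,j'\in S,\ i>p),\qquad s_a=b_a\quad\text{if }c(i,T]=0.$$
So the printed identity can also be repaired by adding these equations to $P^S$, and Theorem 1 gives integrality under either repair.

Moreover, $s=f(y)$ at every vertex of either polyhedron, because $(s,y)$ is the midpoint of the feasible points $(f(y),y)$ and $(2s-f(y),y)$. With integer demands, all coordinates of a vertex are thus integers.

## 4. A Linear Program for the $S$-subproblem

We now connect $P^S$ with the model (1)–(3). Nothing in this section is needed for Theorem 1. We use the cost condition of ZGA.

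**Assumption 1.** *We have $\alpha_i+h_i\ge\alpha_{i+1}$ for $i\in[1,p]$, and $\alpha_i+(1-\varepsilon)h_i\ge\alpha_{i+1}$ for $i\in[p+1,T-1]$.*

With $\alpha_{T+1}=0$, put
$$\gamma_i=\alpha_i+h_i-\alpha_{i+1}\quad(i\le p),\qquad \gamma_i=\alpha_i+\pi h_i-\alpha_{i+1}\quad(i>p).$$
Let $g_a=\gamma_i$ for $a=i$, and $g_a=\gamma_ip_j/\pi$ for $a=(j,i)$. Assumption 1 gives $\gamma\ge0$ and $g\ge0$. If $c=0$, producing nothing is optimal. Otherwise, let $q$ be the first period with $c_q>0$.

The following is the classical Wagner–Whitin optimality condition for the demands $c$, and corresponds to Proposition 5 of ZGA. It is proved in the Appendix.

**Proposition 1.** *A binary vector $y$ extends to a solution of (1)–(3) if and only if $y(0,q]\ge1$. Under Assumption 1, its cheapest extension costs $\beta^\top y+g^\top f(y)+\rho$, where $\rho$ does not depend on $y$.*

The condition $y(0,q]\ge1$ is absent from the description of ZGA. It is needed when there is no initial inventory, and our argument covers it without change.

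**Corollary 2.** *Under Assumption 1, the optimal value of the $S$-subproblem is*
$$\min\{\beta^\top y+g^\top s+\rho:\ (s,y)\in P^S,\ y(0,q]\ge1\},$$
*and every optimal vertex of this linear program gives an optimal setup vector.*

**Proof.** By (10) with $i=0$, $t=q$ and $n=1$, both vectors $y\pm e$ satisfy the added inequality whenever $y$ does. The proof of Theorem 1 thus shows that the feasible region is integral. The region is nonempty and contains no line, and the objective is bounded below on it, so the minimum is attained at a vertex. Since $g\ge0$, the choice $s=f(y)$ is optimal for each fixed $y$. Now apply Proposition 1. ∎

## Appendix

**Proof of Proposition 1.** Put $w_i=\sum_{t=1}^i(x_t-c_t)$, so that $w_0=0$. Then (1) gives $s_i=w_i$ for $i\le p$, and the middle expression in (2) equals $w_i+b_{ji}$. Since $\min_{j\in S}b_{ji}=0$, the nonnegativity conditions in (1) and (2) say exactly that $w\ge0$. As $h\ge0$, it is optimal to take $s_{ji}=w_i+b_{ji}$. Substituting $x_i=c_i+w_i-w_{i-1}$ turns the cost into $\beta^\top y+\sum_{i\in N}\gamma_iw_i$ plus a constant.

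Fix a binary $y$, and set
$$\bar w_i=\sum_{t=i+1}^Tc_t\bigl[1-y(i,t]\bigr]^+,\qquad i\in[0,T].$$
Let $\psi$ be the first setup period after $i$, or $T+1$ if there is none. Then $\bar w_i=c(i,\psi-1]$, and nothing is produced in $[i+1,\psi-1]$. Every feasible plan therefore has $w_i-\bar w_i=w_{\psi-1}\ge0$. In particular, feasibility forces $\bar w_0=0$, which is equivalent to $y(0,q]\ge1$.

Conversely, suppose $\bar w_0=0$. Since $\bar w_{i-1}=(1-y_i)(c_i+\bar w_i)$, the plan $w=\bar w$ has $x_i=y_i(c_i+\bar w_i)$. Hence
$$0\le x_i\le y_i\sum_{t=i}^Tc_t\le M_iy_i.$$
For the last inequality, choose $j\in S$ with $D_{jT}=d_T^S$. Because $d_k^S\ge D_{jk}$ for all $k\ge p$, the sum $\sum_{t=i}^Tc_t$ is at most the total demand over $[i,T]$ in scenario $j$.

So $\bar w$ is feasible, and it is optimal because $\gamma\ge0$. Finally, $\sum_{i\in N}\gamma_i\bar w_i=g^\top(f(y)-b)$, which gives the stated cost. ∎
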